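# A Short Proof of the Rates of Demonstration-Regularized RL

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Tiapkin et al. (2024) concerns KL-regularization toward a policy cloned from $N$ expert demonstrations. It states that an $\varepsilon$-optimal policy is found with $\widetilde O(H^6S^3A^2/(N\varepsilon^2))$ episodes in finite MDPs and $\widetilde O(H^6d^3/(N\varepsilon^2))$ episodes in linear MDPs. We give one short proof of these rates, and of the underlying rates for regularized best policy identification, in both settings. A single change of measure on trajectories bounds the error of an optimistic policy by a second moment under that same policy. It then suffices to play the policy and test it on its own episodes. This solver replaces the two original ones. We show by examples that the original solvers do not attain the stated bounds in full generality.

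## 1 Introduction

A common way to use demonstrations in reinforcement learning (RL) is to clone the expert and then optimize the reward under a Kullback–Leibler (KL) penalty toward the clone. Tiapkin et al. (2024, Theorem 3) quantify the benefit. Cloning has KL error of order $1/N$, so a penalty weight $\lambda$ of order $N\varepsilon$ is harmless. Best policy identification (BPI) in the regularized problem costs of order $1/(\lambda\varepsilon)$ episodes. Most of the work lies in this last step.

**Regularized BPI** The original proof, building on Tiapkin et al. (2023), bounds the loss at a state by the largest squared $Q$-error over all actions. Controlling this maximum requires lower confidence bounds, $H$ additional exploration policies, and a comparison of counts or covariance matrices with their expectations. Finite and linear MDPs are treated separately.

Zhao et al. (2025), the closest work to ours, found that optimism allows the maximum to be replaced by an average under the played policy. They use a mean-value and monotonicity argument followed by a decomposition over steps. Hong et al. (2026) also prove a stepwise inequality and then convert $Q$-errors into Bellman residuals. Both analyses pay the log-size of a class of bonuses or values, which for elliptical bonuses leads to $d^3$ in place of the stated $d^2$. With a generative model, Liu (2026) obtains sharp rates using a one-step exponential-moment identity and second moments of accumulated Bellman noise.

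**Our approach** We use optimism once, for the whole trajectory. The soft Bellman equations telescope (Nachum et al., 2017), and the change of measure of Donsker and Varadhan (1983) finishes the bound. The optimal $Q$-function never appears.

The other ingredients adapt known ideas. The regression analysis follows Jin et al. (2020). The stopping rule combines determinant doubling (Abbasi-Yadkori et al., 2011) with returning the first hypothesis that passes a test (Angluin, 1988). The bonus is a maximum of random linear functions, as in Ishfaq et al. (2021), who use $\widetilde O(d)$ of them in linear MDPs. We need only logarithmically many, because one measure dominates the state distributions of all policies (compare the coverability of Xie et al., 2023). This is what yields $d^2$. For cloning we use the classical Hellinger analysis of maximum likelihood (Zhang, 2006; Foster et al., 2024) and reprove a KL–Hellinger comparison of Yang and Barron (1998).

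**Scope** We prove all four bounds of the theorem under its hypotheses and for the same clone-then-regularize method, but with a different inner solver. The original statement names the solvers UCBVI-Ent+ and LSVI-UCB-Ent, and in that literal form it is false: the first misses its bound for large $\lambda$, and the second misses the rate $d^2$ (Appendix E). We also lower one smoothing constant in linear cloning when $A>d$.

In summary, this paper provides:

- A change-of-measure inequality (Lemma 1) that replaces the stepwise analysis of the regularized gap.
- One solver and one proof for finite and linear MDPs and all $\lambda>0$, with no lower confidence bounds, extra exploration policies, pseudo-counts or matrix concentration.
- Bounds at least as strong as the stated ones, attained by a single Markov policy.

Beyond textbook facts, we quote only the self-normalized martingale inequality (Appendix D).

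## 2 Setting

**MDPs** An episodic MDP has state space $\mathcal S$, initial state $s_1$, $A$ actions, horizon $H$, transitions $p_h$ and rewards $r_h(s,a)\in[0,1]$. We write $p_hf(s,a)=\int f(s')\,p_h(\mathrm ds'|s,a)$. The MDP is *finite* if $S=|\mathcal S|<\infty$.

**Definition 1** (Linear MDP). An MDP on a measurable state space is *linear* if $r_h=\psi^\top\theta_h$ and $p_h(\cdot|s,a)=\psi(s,a)^\top\mu_h(\cdot)$, for known features $\psi(s,a)\in\mathbb R^d$, unknown vectors $\theta_h$ and unknown vectors $\mu_h$ of signed measures. We take the usual normalization, in the form the original proofs use: $\|\psi\|_2\le1$, $\|\theta_h\|_2\le\sqrt d$, and $\|\int f\,\mathrm d\mu_h\|_2\le\sqrt d$ whenever $|f|\le1$.

A finite MDP is linear with one-hot features. To treat both cases together, set

$$(D,M)=(SA,\,S)\quad\text{(finite)},\qquad (D,M)=(d,\,d)\quad\text{(linear)}.$$

Here $D$ is the feature dimension, and $M$ will measure the size of a class of value functions.

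**Policies and values** Let $V^\pi$ be the expected total reward of a policy $\pi=(\pi_h)_{h\le H}$ from $s_1$, and let $V^\star=\sup_\pi V^\pi$. A policy is $\varepsilon$-optimal if $V^\star-V^\pi\le\varepsilon$.

**Trajectory divergence** We write

$$\mathrm{KL}_{\rm traj}(\pi\|\pi')=\mathbb E_\pi\sum_{h=1}^H\log\frac{\pi_h(a_h|s_h)}{\pi'_h(a_h|s_h)}.$$

The notation $\widetilde O$ hides polylogarithmic factors in the problem parameters. In the linear case nothing depends on the number of states.

## 3 Behavior cloning

The learner receives $N\ge1$ independent reward-free trajectories $(s^i_h,a^i_h)_{h\le H}$ from an expert $\pi^{\rm E}$. For each $h$ it computes

$$\pi_h^{\rm BC}\in\arg\min_{g\in\mathcal F}\ \sum_{i=1}^N\log\frac1{g(a_h^i|s_h^i)}+\mathcal R(g).$$

The class $\mathcal F$ consists of the smoothed rules $(1-\kappa)g'+\kappa/A$, where $\kappa=\min\{A,D\}/(N+A)$ and $g'$ ranges over a base class.

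**Finite MDPs** The base class contains all conditional distributions, and $\mathcal R(g)=\sum_{s,a}\log(1/g(a|s))$. We put $R=0$ in this case.

**Linear MDPs** The base class contains the rules $g'(a|s)\propto\exp(\psi(s,a)^\top w)$ with $\|w\|_2\le R$, and $\mathcal R=0$. As in the original theorem, we assume the following.

**Assumption 1.** In the linear case, each $\pi^{\rm E}_h$ belongs to the base class.

**Theorem 1.** *Let $\delta\in(0,1)$ and $L_{\rm E}=2+\log\big(2H(N+A)^2(1+4R)/\delta\big)$. Under Assumption 1, with probability at least $1-\delta/2$,*

$$\mathrm{KL}_{\rm traj}(\pi^{\rm E}\|\pi^{\rm BC})\le 7DHL_{\rm E}^2/N.$$

The proof is in Appendix A.

**Remark 1.** This is the estimator of Tiapkin et al. (2024) in finite MDPs, and in linear MDPs with $A\le d$. They always take $\kappa=A/(N+A)$. That choice adds a term of order $AH/N$ to their Corollary 2, which is too large for the stated linear rate when $A\gg d$.

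## 4 Demonstration-regularized RL

**Regularized BPI** For a reference policy $\tilde\pi$ and $\lambda>0$, let

$$J(\pi)=V^\pi-\lambda\,\mathrm{KL}_{\rm traj}(\pi\|\tilde\pi),\qquad J^\star=\sup_\pi J(\pi).$$

**Definition 2.** An algorithm plays episodes, observes their rewards, stops, and returns a policy $\hat\pi$. It is *$(\varepsilon,\delta)$-PAC for regularized BPI* with sample complexity $\mathcal C$ if, with probability at least $1-\delta$, it plays at most $\mathcal C$ episodes and $J^\star-J(\hat\pi)\le\varepsilon$. For *BPI with demonstrations*, it also receives the expert trajectories, and the accuracy requirement becomes $V^\star-V^{\hat\pi}\le\varepsilon$.

**Gibbs policies** Any measurable functions $Q_h$ with values in $[0,H-h+1]$ determine values and a policy through $V_{H+1}=0$ and

$$V_h(s)=\lambda\log\sum_a\tilde\pi_h(a|s)e^{Q_h(s,a)/\lambda},\qquad \pi_h(a|s)=\tilde\pi_h(a|s)\,e^{(Q_h(s,a)-V_h(s))/\lambda}.\tag{1}$$

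Define the Bellman residuals and their sum along a trajectory by

$$\Delta_h=Q_h-r_h-p_hV_{h+1},\qquad \Delta=\sum_{h=1}^H\Delta_h(s_h,a_h).$$

Both $Q_h$ and $r_h+p_hV_{h+1}$ lie in $[0,H-h+1]$, so $|\Delta|\le H^2$. The fast rate comes from the following lemma.

**Lemma 1.** *Let $G$ be a set of trajectories on which $\Delta\ge0$, and suppose that $G$ has probability at least $1-\eta$ under every policy. Then the policy $\pi$ in (1) satisfies*

$$J^\star-J(\pi)\le\frac1{2\lambda}\mathbb E_\pi[\Delta^2\mathbf 1_G]+2H^2\eta.$$

**Sampling and stopping rules** The solver works in at most $K$ rounds of $n$ episodes. Its parameters are

$$\beta=3HL\sqrt M,\qquad n=\left\lceil\frac{900H^3(M+H)L^4}{\lambda\varepsilon}\right\rceil,\qquad K=2DHL,\qquad T=nK,$$

where $L$ is the least integer $L\ge4$ such that

$$e^L\ge\frac{24\,\beta AD^2H^3T^2}{\delta\min\{\varepsilon,1\}}.\tag{2}$$

The right side is bounded by a polynomial in $L,H,D,A,1/\lambda,1/\varepsilon,1/\delta$, so $L=\widetilde O(1)$.

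> **Algorithm 1.** *Input:* $\tilde\pi,\lambda,\varepsilon,\delta$. If $\lambda\varepsilon\ge H^2/2$, return $\tilde\pi$. Otherwise repeat the following round. The index $i$ runs over the episodes of earlier rounds, and $\psi_h^i=\psi(s_h^i,a_h^i)$.
>
> 1. For each $h$, set $\Lambda_h=I+\sum_i\psi_h^i(\psi_h^i)^\top$ and $u_h(s,a)=\|\psi(s,a)\|_{\Lambda_h^{-1}}$. Draw fresh independent uniform vectors $\sigma_{h,1},\dots,\sigma_{h,6L}\in\{\pm1\}^D$, and set
> $$z_{h,j}=2\beta\Lambda_h^{-1/2}\sigma_{h,j},\qquad b_h=\max_j|\psi^\top z_{h,j}|.$$
> 2. For $h=H,\dots,1$, define $V_h$ and $\pi_h$ by (1) from
> $$w_h=\Lambda_h^{-1}\sum_i\psi_h^i\big(r_h^i+V_{h+1}(s^i_{h+1})\big),\qquad Q_h=\mathrm{clip}_{[0,H-h+1]}\big(\psi^\top w_h+b_h\big).$$
> 3. Play $\pi$ for $n$ episodes, and give each the score $X=\sum_hu_h(s_h,a_h)^2$. If the $n$ scores sum to at most $1$, return $\pi$.

**Theorem 2.** *Let $\varepsilon>0$ and $\delta\in(0,1)$.*

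*(a) For every $\tilde\pi$ and $\lambda>0$, Algorithm 1 is $(\varepsilon,\delta)$-PAC for regularized BPI with sample complexity $\widetilde O\big(H^4D(M+H)/(\lambda\varepsilon)\big)$. Since $M+H\le2MH$, this is*

$$\widetilde O\left(\frac{H^5S^2A}{\lambda\varepsilon}\right)\ \text{(finite)},\qquad \widetilde O\left(\frac{H^5d^2}{\lambda\varepsilon}\right)\ \text{(linear)}.$$

*(b) Suppose that the expert is $\varepsilon/2$-optimal and that Assumption 1 holds. Run Algorithm 1 with $\tilde\pi=\pi^{\rm BC}$, accuracy $\varepsilon/4$, failure probability $\delta/2$ and $\lambda=N\varepsilon/(28DHL_{\rm E}^2)$. This method is $(\varepsilon,\delta)$-PAC for BPI with demonstrations, with sample complexity $\widetilde O\big(H^5D^2(M+H)/(N\varepsilon^2)\big)$. In particular, this is*

$$\widetilde O\left(\frac{H^6S^3A^2}{N\varepsilon^2}\right)\ \text{(finite)},\qquad \widetilde O\left(\frac{H^6d^3}{N\varepsilon^2}\right)\ \text{(linear)}.$$

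Appendix B deduces (b) from (a). Appendix C proves Lemma 1 and part (a).

## 5 Conclusion

The regularized error of an optimistic Gibbs policy is controlled by its squared Bellman residuals along its own trajectories. The same episodes can therefore serve to explore and to certify the policy, which gives the rates of demonstration-regularized RL with one argument for finite and linear MDPs. We do not claim that the dependence on $H$, $S$ or $d$ is optimal.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- D. Angluin. Queries and concept learning. *Machine Learning*, 1988.
- M. Donsker, S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, IV. *Comm. Pure Appl. Math.*, 1983.
- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
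- H. Hong, Z. Wang, Q. Gu, H. Wang. Online KL-regularized reinforcement learning with function approximation under misspecification. arXiv:2606.06053, 2026.
- H. Ishfaq et al. Randomized exploration for reinforcement learning with general value function approximation. *ICML*, 2021.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.
- O. Nachum, M. Norouzi, K. Xu, D. Schuurmans. Bridging the gap between value and policy based reinforcement learning. *NeurIPS*, 2017.
- D. Tiapkin et al. Fast rates for maximum entropy exploration. *ICML*, 2023.
- D. Tiapkin et al. Demonstration-regularized RL. *ICLR*, 2024. arXiv:2310.17303.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.
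- Y. Yang, A. Barron. An asymptotic property of model selection criteria. *IEEE Trans. Inf. Theory*, 1998.
- T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.
- H. Zhao, C. Ye, W. Xiong, Q. Gu, T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. *ICML*, 2025. arXiv:2502.07460.

# Appendix

## A Behavior cloning

*Proof of Theorem 1.* For $g\in\mathcal F$, define

$$\ell_h(g)=\sum_{i=1}^N\log\frac{\pi_h^{\rm E}(a_h^i|s_h^i)}{g(a_h^i|s_h^i)},\qquad k_h(g)=\mathbb E_{\pi^{\rm E}}\log\frac{\pi_h^{\rm E}(a_h|s_h)}{g(a_h|s_h)}.$$

**Step 1. A fixed rule.** Every $g\in\mathcal F$ is at least $\gamma=\kappa/A\ge(N+A)^{-2}$. The function $f(x)=2x^2\log x-x^2+1$ has $f(1)=f'(1)=0$, and $f''(x)=4+4\log x\le2L_{\rm E}$ on $(0,\gamma^{-1/2}]$. Hence $f(x)\le L_{\rm E}(x-1)^2$ on $[0,\gamma^{-1/2}]$.

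Substitute $x=\sqrt{\pi_h^{\rm E}(a|s)/g(a|s)}$, and average over $a\sim g(\cdot|s)$ and over the expert's state at step $h$. This gives

$$k_h(g)\le2L_{\rm E}\left(1-\mathbb E_{\pi^{\rm E}}\sqrt{g(a_h|s_h)/\pi_h^{\rm E}(a_h|s_h)}\right).$$

By independence of the demonstrations,

$$\mathbb E\,e^{-\ell_h(g)/2}\le e^{-Nk_h(g)/(2L_{\rm E})}.\tag{3}$$

**Step 2. A net.** For the distance $\|\log g-\log g'\|_\infty$, the class $\mathcal F$ contains a $1/N$-net of size at most $e^{DL_{\rm E}}$. In the finite case, cut $[-\log(N+A),0]^{SA}$ into cubes of side at most $1/N$, and pick one member of $\log\mathcal F$ from each cube that contains one. In the linear case, $\log g$ is $2$-Lipschitz in $w$, so $(1+4RN)^d$ points suffice.

Apply Markov's inequality to (3) and take a union bound. Except with probability $He^{-DL_{\rm E}}\le\delta/2$, every $h$ and every $g$ in the net satisfy

$$Nk_h(g)\le L_{\rm E}\big(\ell_h(g)+4DL_{\rm E}\big).$$

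**Step 3. The minimizer.** We have $0\le\mathcal R\le DL_{\rm E}$ on $\mathcal F$. Comparing $\pi^{\rm BC}_h$ with $(1-\kappa)\pi_h^{\rm E}+\kappa/A\in\mathcal F$ gives

$$\ell_h(\pi_h^{\rm BC})\le N\log\frac1{1-\kappa}+DL_{\rm E}\le\frac{N\kappa}{1-\kappa}+DL_{\rm E}\le D+DL_{\rm E}.$$

Moving to the nearest net point changes $\ell_h$ and $Nk_h$ by at most $1$ each. Since $L_{\rm E}\ge2$,

$$Nk_h(\pi_h^{\rm BC})\le1+L_{\rm E}(1+D+5DL_{\rm E})\le7DL_{\rm E}^2.$$

Summing over $h$ proves the theorem. ∎

## B Proof for demonstration-regularized RL

*Proof of Theorem 2(b).* Apply Theorem 1, and then part (a) conditionally on the demonstrations. With probability at least $1-\delta$,

$$V^{\hat\pi}\ge J(\hat\pi)\ge J(\pi^{\rm E})-\frac\varepsilon4=V^{\pi^{\rm E}}-\lambda\,\mathrm{KL}_{\rm traj}(\pi^{\rm E}\|\pi^{\rm BC})-\frac\varepsilon4\ge V^\star-\frac\varepsilon2-\frac\varepsilon4-\frac\varepsilon4.$$

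Substituting $\lambda$ into (a) gives the sample complexity. ∎

## C Best policy identification in regularized MDPs

### C.1 Change of measure

*Proof of Lemma 1.* Let $\pi'$ be any policy with $J(\pi')>-\infty$. By (1), almost surely along its trajectories,

$$r_h-\lambda\log\frac{\pi'_h}{\tilde\pi_h}=V_h-p_hV_{h+1}-\Delta_h-\lambda\log\frac{\pi'_h}{\pi_h}.$$

Sum over $h$ and take expectations. The value terms telescope, leaving

$$J(\pi')=V_1(s_1)-\mathbb E_{\pi'}\Delta-\lambda\,\mathrm{KL}_{\rm traj}(\pi'\|\pi).$$

Subtract the same identity for $\pi'=\pi$. Then replace $\Delta$ by $Z=\Delta\mathbf 1_G\ge0$, which changes each of the two expectations by at most $H^2\eta$. Writing $W=\prod_h\pi_h(a_h|s_h)/\pi'_h(a_h|s_h)$, we obtain

$$\begin{aligned}J(\pi')-J(\pi)-2H^2\eta&\le\mathbb E_\pi Z+\lambda\,\mathbb E_{\pi'}\log\big(We^{-Z/\lambda}\big)\\&\le\mathbb E_\pi\big[Z+\lambda(e^{-Z/\lambda}-1)\big]\\&\le\mathbb E_\pi[Z^2]/(2\lambda).\end{aligned}$$

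The second line uses $\log x\le x-1$, together with $\mathbb E_{\pi'}[Wf]\le\mathbb E_\pi f$ for $f\ge0$. The third uses $e^{-x}\le1-x+x^2/2$ for $x\ge0$. ∎

If $\lambda\varepsilon\ge H^2/2$, apply the lemma with $Q_h\equiv H-h+1$ and $\eta=0$. Then $\pi=\tilde\pi$ and $\Delta_h=1-r_h\in[0,1]$, so $J^\star-J(\tilde\pi)\le H^2/(2\lambda)\le\varepsilon$. This proves Theorem 2(a) in that case. From now on, $\lambda\varepsilon<H^2/2$.

### C.2 Stopping rule

**Lemma 2.** *Algorithm 1 always stops within $K$ rounds. With probability at least $1-\delta/3$, the returned policy satisfies $\mathbb E_\pi\min\{1,X\}\le4L/n$, where $X$ is the score function of the last round.*

*Proof.* Suppose that a round adds the matrix $\Gamma_h\succeq0$ to $\Lambda_h$. Its total score is $\sum_h\mathrm{tr}(\Lambda_h^{-1}\Gamma_h)$, and

$$\prod_h\frac{\det(\Lambda_h+\Gamma_h)}{\det\Lambda_h}=\prod_h\det\big(I+\Lambda_h^{-1/2}\Gamma_h\Lambda_h^{-1/2}\big)\ge1+\sum_h\mathrm{tr}(\Lambda_h^{-1}\Gamma_h).$$

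Each round that fails the test therefore at least doubles $\prod_h\det\Lambda_h$. After $K$ such rounds we would have $4^{DHL}=2^K\le(1+T)^{DH}\le e^{DHL}$, which is impossible.

Now condition on everything before step 3 of a round. Its episodes are i.i.d. Let $Y=\min\{1,X\}$. Since $e^{-y}\le1-y/2$ on $[0,1]$, Markov's inequality bounds the probability of passing the test by

$$e\,(\mathbb E_\pi e^{-Y})^n\le\exp(1-n\,\mathbb E_\pi Y/2).$$

If $\mathbb E_\pi Y>4L/n$, this is at most $e^{-L}$. A union bound over rounds costs $Ke^{-L}\le\delta/3$. ∎

### C.3 Confidence intervals

**Lemma 3.** *With probability at least $1-\delta/3$, in every round and at every step and state-action pair,*

$$|\psi^\top w_h-r_h-p_hV_{h+1}|\le\beta u_h.$$

*Proof.* **Linear MDPs.** We have $r_h+p_hV_{h+1}=\psi^\top w^\circ$, where $w^\circ=\theta_h+\int V_{h+1}\,\mathrm d\mu_h$ has norm at most $H\sqrt M$. Put $\xi_i(V)=V(s^i_{h+1})-p_hV(s_h^i,a_h^i)$. Then

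$$w_h-w^\circ=\Lambda_h^{-1}\Big(\sum_i\psi_h^i\xi_i(V_{h+1})-w^\circ\Big),$$

and Cauchy–Schwarz gives

$$|\psi^\top(w_h-w^\circ)|\le u_h\left(\Big\|\sum_i\psi_h^i\xi_i(V_{h+1})\Big\|_{\Lambda_h^{-1}}+H\sqrt M\right).\tag{4}$$

For $h=H$ the sum vanishes. For $h<H$, the function $V_{h+1}$ is determined by the $6L+1$ vectors $w_{h+1}$ and $z_{h+1,j}$, each of norm at most $\rho=HT+2\beta\sqrt d$. Moving each vector by $1/(2T)$ moves $Q_{h+1}$, and hence $V_{h+1}$, by at most $1/T$ in supremum norm. By (2), $1+4\rho T\le e^L$. So the possible functions $V_{h+1}$ have a deterministic $1/T$-net of $[0,H]$-valued functions, of size at most $e^{7ML^2}$.

Apply Theorem 3 to each $h$ and each net function $V$, with $\delta'=e^{-8ML^2}$. Here $\mathcal H_{i-1}$ is the history up to and including $(s_h^i,a_h^i)$, and the sequences are padded with zeros after stopping. As $\log\det\Lambda_h\le ML$, in all rounds

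$$\Big\|\sum_i\psi_h^i\xi_i(V)\Big\|_{\Lambda_h^{-1}}\le\tfrac{\sqrt{17}}2HL\sqrt M.$$

Passing from the net to $V_{h+1}$ adds at most $T\cdot2/T=2$. Since $L\ge4$, the bracket in (4) is at most $3HL\sqrt M=\beta$.

**Finite MDPs.** Now $\Lambda_h$ is diagonal, so the regression splits into $D$ scalar regressions with features $\mathbf 1\{(s_h^i,a_h^i)=(s,a)\}$. Apply the same argument to each of them. The scalar target satisfies $|w^\circ|\le H$, and the log-determinant is at most $L$. As the net, take the grid of mesh $1/T$ in $[0,H]^S$, which has $(1+HT)^S\le e^{ML}$ points.

In both cases the total failure probability is at most $HDe^{-ML^2}\le\delta/3$. ∎

Next we compare the random bonus with $\beta u_h$. In a given round, let $B_h$ be the set of states at which some action violates

$$\beta u_h\le b_h\le4\sqrt L\,\beta u_h.\tag{5}$$

Let $G$ be the set of trajectories with $s_h\notin B_h$ for all $h$.

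**Lemma 4.** *With probability at least $1-\delta/3$, in every round, $G$ has probability at least $1-\varepsilon/(4H^2)$ under every policy.*

*Proof.* With one-hot features $b_h=2\beta u_h$, so only the linear case needs an argument.

For a unit vector $v$ and a uniform sign vector $\sigma$, we have $\mathbb E(\sigma^\top v)^2=1$ and $\mathbb E(\sigma^\top v)^4\le3$. The Paley–Zygmund and Hoeffding inequalities give

$$\mathbb P(|\sigma^\top v|\ge1/2)\ge3/16,\qquad\mathbb P(|\sigma^\top v|>2\sqrt L)\le2e^{-2L}.$$

Condition on earlier rounds and take $v$ proportional to $\Lambda_h^{-1/2}\psi(s,a)$. A fixed pair $(s,a)$ then violates (5) with probability at most $(13/16)^{6L}+12Le^{-2L}\le2e^{-L}$.

Let $\nu_1$ be the point mass at $s_1$, and let $\nu_{h+1}=\sum_{j=1}^d|\mu_{h,j}|$. By Definition 1 these measures have mass at most $d^2$, and $p_h(\cdot|s,a)\le\nu_{h+1}$ for all $(s,a)$. Hence every policy, even one that depends on the signs, gives $G^c$ probability at most $\eta=\sum_h\nu_h(B_h)$.

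By Fubini's theorem, $\mathbb E\eta\le2AHd^2e^{-L}$. Markov's inequality and (2) show that $\eta>\varepsilon/(4H^2)$ occurs in some round with probability at most $8KAH^3d^2e^{-L}/\varepsilon\le\delta/3$. ∎

### C.4 Sample complexity bounds

*Proof of Theorem 2(a).* Since $\lambda\varepsilon<H^2/2$, the ceiling in the definition of $n$ costs at most a factor of two. By Lemma 2, the number of episodes is at most

$$T=O\left(\frac{H^4D(M+H)L^5}{\lambda\varepsilon}\right).$$

With probability at least $1-\delta$, the conclusions of Lemmas 2–4 all hold. Consider the last round, and write $y_h=r_h+p_hV_{h+1}$. At states outside $B_h$, Lemma 3 and (5) give

$$y_h\le\psi^\top w_h+b_h\le y_h+5\sqrt L\,\beta u_h.$$

Clipping to an interval that contains $y_h$ preserves both inequalities. So $0\le\Delta_h\le5\sqrt L\,\beta u_h$ along every trajectory in $G$. By Cauchy–Schwarz and $|\Delta|\le H^2$,

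$$\Delta^2\mathbf 1_G\le\min\{H^4,\ 25L\beta^2HX\}\le225H^3(M+H)L^3\min\{1,X\}.$$

Lemmas 1, 2 and 4 now yield

$$J^\star-J(\pi)\le\frac{225H^3(M+H)L^3}{2\lambda}\cdot\frac{4L}n+\frac\varepsilon2\le\varepsilon.\qquad∎$$

## D Deviation inequality

The following is Theorem 1 of Abbasi-Yadkori et al. (2011), specialized to bounded noise by Hoeffding's lemma.

**Theorem 3.** *Let $(\mathcal H_i)_{i\ge0}$ be a filtration. Let $x_i\in\mathbb R^q$ be $\mathcal H_{i-1}$-measurable and $\xi_i\in\mathbb R$ be $\mathcal H_i$-measurable. Suppose that, given $\mathcal H_{i-1}$, the variable $\xi_i$ is centered and lies in an interval of length $H$. Put $\Sigma_t=I+\sum_{i\le t}x_ix_i^\top$. With probability at least $1-\delta'$, for all $t\ge0$,*

$$\Big\|\sum_{i\le t}x_i\xi_i\Big\|^2_{\Sigma_t^{-1}}\le\frac{H^2}4\Big(\log\det\Sigma_t+2\log\frac1{\delta'}\Big).$$

## E Why the original solvers are replaced

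This appendix is not used in the proofs. The algorithms and their parameters are those of Tiapkin et al. (2024).

**UCBVI-Ent+** Its detailed analysis assumes $\lambda\le H$. The main theorem omits this condition, and the prescribed $\lambda$ violates it for large $N$. Some restriction is necessary. For $H=1$, the stopping statistic after $t$ episodes is at least its gap bonus, hence at least $\min\{1,5/t\}$, whatever $\lambda$ is. For $\varepsilon<1$ the algorithm thus plays $\Omega(1/\varepsilon)$ episodes, whereas the stated bound is polylogarithmic when $\lambda=1/\varepsilon$.

**LSVI-UCB-Ent** The last step of its analysis bounds a $d\times d$ log-determinant by $\log(T+1)$ instead of $d\log(T+1)$. With that factor restored, the argument gives $d^3$. The following example shows that $d^2$ fails for this algorithm.

Take $H=\lambda=1$, $\varepsilon=\delta=1/2$, one state and zero rewards. Actions $a_1,\dots,a_d$ have the standard basis vectors as features, and $a_0$ has their average. Let $\tilde\pi(a_0)=1/2$ and $\tilde\pi(a_j)=1/(2d)$, so that $J^\star=0$.

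For any budget $T\le d^{5/2}$, the prescribed ridge parameter satisfies $d\le\alpha=O(d\log d)$, and the bonus scale is $\mathcal B=\Theta(d\sqrt{\log d})$. In every episode the optimistic value is $Q(a)=\mathcal B\|\psi(a)\|_{\Lambda^{-1}}$, where $\Lambda\succeq\alpha I$ and $\mathrm{tr}\,\Lambda\le d\alpha+T$. Some $j\ge1$ therefore has $\Lambda_{jj}=O(d^{3/2})$, and

$$Q(a_0)\le\frac{\mathcal B}{\sqrt{d\alpha}}=O(\sqrt{\log d}),\qquad Q(a_j)\ge\frac{\mathcal B}{\sqrt{\Lambda_{jj}}}=\Omega(d^{1/4}).$$

Each Gibbs policy thus gives $a_0$ probability at most $d\,e^{Q(a_0)-Q(a_j)}=o(1)$ as $d\to\infty$. The exploratory policies maximize the bonus and never choose $a_0$. Each of these policies, and every mixture of them, has divergence at least $\log2-o(1)>\varepsilon$ from $\tilde\pi$. For large $d$, the algorithm therefore fails with probability one for every $T\le d^{5/2}$.
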